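\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\Cd{C_{\mathrm{down}}}

\title{A Short Proof of Logarithmic Regret\\ in Feature-based Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In feature-based dynamic pricing, a seller prices $T$ products from their $d$-dimensional features and observes only which of them sell. For a known, strictly log-concave noise distribution, \citet{xu2021} proved $O(d\log T)$ regret for two algorithms: EMLP for stochastic features and ONSP for adversarial ones. Their analysis turns regret into excess log-loss and then applies the theory of exp-concave optimization. We prove both bounds from scratch, for the same algorithms and under the same assumptions, without either step. The main idea is that a maximum-likelihood prediction on a new product lies between the two fitted values obtained by declaring that product unsold and sold. This two-line fact replaces the stability analysis of EMLP, and it needs no convexity of the loss or of the parameter set. For ONSP, the mean of a single gradient suffices.

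\medskip
\textbf{Keywords}: dynamic pricing, maximum likelihood, monotonicity, distribution-free, adversarial features.
\end{abstract}

\section{Introduction}

A seller who rarely offers the same product twice cannot learn its price by repeated trials. She has to transfer what she learns across products through their features. We study the following model of this task \citep{cohen2020,javanmard2019,xu2021}.

\fbox{\parbox{0.96\textwidth}{A parameter $\theta^*\in\R^d$ is fixed and hidden. In round $t=1,\dots,T$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The seller sees a feature vector $x_t\in\R^d$ and posts a price $v_t>0$.
\item The buyer's private value is $w_t=x_t^\top\theta^*+N_t$, where $N_t$ is noise.
\item The seller observes $y_t=\mathbf 1(v_t\le w_t)$ and earns $v_ty_t$.
\end{enumerate}}}

The main result of \citet[Theorems 3 and 10]{xu2021} is that a seller who knows the noise distribution can achieve $O(d\log T)$ regret, however degenerate the features are. We give a simpler proof.

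\noindent\textbf{Summary of Results.}
\begin{enumerate}
\item For i.i.d.\ features, we prove the regret bound of EMLP (Theorem~\ref{thm:emlp}). Earlier arguments estimate \emph{how far} one observation moves the estimator. We use only \emph{which way} it moves: a sale cannot lower the fitted value of the product, and a refusal cannot raise it. A scalar inequality and Cauchy--Schwarz then give the $O(d/n)$ prediction error. This is the new part of the paper.
\item For adversarial features, we prove the regret bound of ONSP (Theorem~\ref{thm:onsp}) by adapting a known potential argument directly to the prediction error. This removes the surrogate loss, exp-concavity and the appeal to the Online Newton Step theorem.
\end{enumerate}
No result from learning theory or online optimization is invoked. The $\Omega(\sqrt T)$ lower bound of Xu and Wang for unknown noise variance is a separate result, which we do not revisit.

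\section{Related Works}

Here we compare our proof with earlier ones and give the sources of its ingredients.

\noindent\textbf{Feature-based Dynamic Pricing.}
\citet{javanmard2019} analyzed likelihood-based pricing over doubling epochs and obtained logarithmic regret under an eigenvalue condition on $\E[xx^\top]$. \citet{xu2021} removed this condition and also treated adversarial features. \citet{wang2021} discuss logarithmic regret for generalized linear demand with a known price coefficient. Our Lemmas~\ref{lem:J} and~\ref{lem:quad} are standard facts from the first two papers, which we reprove for completeness.

\noindent\textbf{Fast Rates by Stability.}
Xu and Wang analyze EMLP by the leave-one-out method of \citet{koren2015}. The shortest version of this method that we know is due to \citet{gonen2018}. Applied to pricing, both versions take four steps:
\begin{enumerate}\setlength{\itemsep}{0pt}
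\item[(i)] Prove that the loss is strongly convex in the valuation.
\item[(ii)] Deduce a perturbation bound for the constrained minimizer.
\item[(iii)] Remove the condition number by a data-dependent norm or preconditioner, treating the null space separately.
\item[(iv)] Convert excess log-loss back into prediction error.
\end{enumerate}
We keep their use of exchangeability but need none of these steps. Empirical-process methods give another route, which yields high-probability bounds with heavier tools \citep{puchkin2023}.

\noindent\textbf{Refitting with Both Labels.}
Adding a test point with each possible label is the basis of Venn--Abers predictors \citep{vovk2014} and of the estimator of \citet{mourtada2022}. In those works the two fits define a new predictor, whereas we use them only to analyze the ordinary one. Lemma~\ref{lem:bracket} is the exchange argument familiar from monotone comparative statics \citep{topkis1978}. The identity between the effect of flipping a label and a covariance appears in \citet{efron2004}, and we bound this covariance as in the textbook analysis of fixed-design least squares. We are not aware of an earlier proof of the $d/n$ rate that combines these facts.

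\noindent\textbf{Newton-type Updates.}
The matrix algebra in Section~\ref{sec:onsp} is that of \citet{hazan2007}. Relying on a monotone link rather than a curved loss is the idea behind GLMtron \citep{kakade2011} and its second-order variant \citep{foster2020}. \citet{zhang2022} analyze a related projected recursion for binary observations. We apply this idea to the unmodified ONSP update.

\section{Problem Setup}

\noindent\textbf{Symbols and Notations.}
Let $F$ be the CDF of the noise, $f=F'$ its density, and $u_t^*=x_t^\top\theta^*$. We write $\|z\|$ for the Euclidean norm and $\|z\|_A^2=z^\top Az$. A \emph{session} is a triple $(x_t,v_t,y_t)$, and its negative log-likelihood is
\begin{equation}\label{eq:loss}
l_t(\theta)=-y_t\log\big(1-F(v_t-x_t^\top\theta)\big)-(1-y_t)\log F(v_t-x_t^\top\theta).
\end{equation}

\noindent\textbf{Definitions of Key Quantities.}
When $x^\top\theta^*=u$, the price $v$ earns $g(v,u)=v\,(1-F(v-u))$ on average.

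\begin{definition}[Regret]
A policy that posts $v_1,\dots,v_T$ has regret
\[
Reg=\sum_{t=1}^T\Big(\max_v g(v,u_t^*)-g(v_t,u_t^*)\Big).
\]
\end{definition}

\noindent\textbf{Summary of Assumptions.}
The assumptions are those of \citet{xu2021}.

\begin{assumption}[Noise]\label{a:noise}
Each $N_t$ has the known CDF $F$ and is independent of $x_t$ and of the past. The function $F$ is $C^2$ and strictly increasing, and both $F$ and $1-F$ are strictly log-concave. Moreover, $f\le B_f$ and $|f'|\le B_{f'}$.
\end{assumption}

\begin{assumption}[Parameters]\label{a:par}
$\theta^*$ lies in a known convex set $\HH\subseteq\{\theta:\|\theta\|\le B_1\}$.
\end{assumption}

\begin{assumption}[Features]\label{a:feat}
All features lie in a set $D\subseteq\{x:\|x\|\le B_2\}$, and $0\le x^\top\theta\le B:=B_1B_2$ for $x\in D$ and $\theta\in\HH$.
\end{assumption}

We take $\HH$ closed, so that minimizers and projections exist. Nothing is lost, since a minimizer of a continuous function over $\HH$ also minimizes it over the closure.

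\begin{lemma}[Greedy price]\label{lem:J}
For each $u$, the function $g(\cdot,u)$ has a unique maximizer $J(u)>0$. The map $J$ is $1$-Lipschitz, and $f>0$ everywhere.
\end{lemma}

\begin{proof}
The hazard rate $h=f/(1-F)$ is nondecreasing by log-concavity. It is positive, because $F$ would be constant to the left of any zero. We have
\[
\partial_vg(v,u)=\big(1-F(v-u)\big)\big(1-v\,h(v-u)\big),
\]
and $v\,h(v-u)$ increases strictly from $0$ to $\infty$ on $v\ge0$. So the maximizer is unique and satisfies $J(u)=1/h(J(u)-u)$. Since $1/h$ is nonincreasing, $j=J(u')-J(u)$ satisfies $j\,\big(j-(u'-u)\big)\le0$. Hence $|j|\le|u'-u|$.
\end{proof}

Thus all greedy prices $J(x^\top\theta)$ lie in $[0,V]$, where $V=B+J(0)$. For prices in $[0,V]$, the argument of $F$ in \eqref{eq:loss} lies in $W=[-B,V]$. The following positive constants depend only on $F$ and $B$:
\[
m=\min_W f,\qquad \kappa=\min_W F(1-F),\qquad C=2B_f+VB_{f'},\qquad K=\frac{4B_f^2}{m^4\kappa}.
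\]

\begin{lemma}[Quadratic regret bound]\label{lem:quad}
For $u,u^*\in[0,B]$, we have $g(J(u^*),u^*)-g(J(u),u^*)\le\frac C2(u-u^*)^2$.
\end{lemma}

\begin{proof}
The derivative of $g(\cdot,u^*)$ vanishes at $J(u^*)$. Its second derivative $-2f(v-u^*)-vf'(v-u^*)$ is at most $C$ in absolute value on $[0,V]$. Apply Taylor's theorem and $|J(u)-J(u^*)|\le|u-u^*|$.
\end{proof}

\section{Algorithms}

We recall the two algorithms of \citet{xu2021}.

\subsection{Pricing with Stochastic Features}

\begin{assumption}[Stochastic features]\label{a:iid}
Each $x_t$ is drawn, independently of the past, from the same unknown distribution on $D$.
\end{assumption}

\fbox{\parbox{0.96\textwidth}{\textbf{Epoch-based Max-Likelihood Pricing (EMLP).} Post any price $v_1>0$, and let $\hat\theta_1$ minimize $l_1$ over $\HH$. For $k=1,2,\dots$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item In epoch $k$, which consists of the rounds $2^{k-1}<t\le2^k$, post $v_t=J(x_t^\top\hat\theta_k)$.
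\item Let $\hat\theta_{k+1}$ be any minimizer over $\HH$ of the sum of the losses $l_t$ of epoch $k$.
\end{enumerate}}}

\subsection{Pricing with Adversarial Features}

In this setting $x_t$ may depend arbitrarily on the past.

\fbox{\parbox{0.96\textwidth}{\textbf{Online Newton Step Pricing (ONSP).} Fix $\theta_1\in\HH$ and $\gamma,\epsilon>0$, and set $A_0=\epsilon I_d$. For $t=1,2,\dots$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Post $v_t=J(x_t^\top\theta_t)$. Set $\nabla_t=\nabla l_t(\theta_t)$ and $A_t=A_{t-1}+\nabla_t\nabla_t^\top$.
\item Let $\theta_{t+1}$ be the point of $\HH$ nearest to $\theta_t-\gamma^{-1}A_t^{-1}\nabla_t$ in the norm $\|\cdot\|_{A_t}$.
\end{enumerate}}}

\section{Regret Analysis}

By Lemma~\ref{lem:quad}, it is enough to bound the squared errors of the predicted valuations. We do this for each algorithm in turn.

\subsection{$O(d\log T)$ Regret of EMLP}

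\begin{theorem}[Regret of EMLP]\label{thm:emlp}
Under Assumptions~\ref{a:noise}--\ref{a:iid}, for every feature distribution and every $T\ge2$,
\[
\E[Reg_{\mathrm{EMLP}}]\le 2V+CKd\log_2T\le 2C_s\,d\log T,\qquad\text{where } C_s=2V+CK.
\]
\end{theorem}

We obtain it by summing the following bound over the epochs.

\begin{theorem}[Prediction error]\label{thm:pred}
Let $(x_i,v_i,y_i)_{i\le n}$ be i.i.d.\ sessions with prices in $[0,V]$. Let $\hat\theta$, computed from the first $n-1$ of them, minimize $\sum_{i<n}l_i$ over $\HH$. Then
\[
\E\big[(x_n^\top(\hat\theta-\theta^*))^2\big]\le Kd/n .
\]
\end{theorem}

The next lemma is all that we need to know about $\hat\theta$.

\begin{lemma}[Bracketing]\label{lem:bracket}
For $y\in\{0,1\}$, let $l_n^y$ be the loss $l_n$ with $y_n$ set to $y$, and let $\theta^y$ minimize $\sum_{i<n}l_i+l_n^y$ over $\HH$. Then
\[
x_n^\top\theta^0\le x_n^\top\hat\theta\le x_n^\top\theta^1 .
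\]
\end{lemma}

\begin{proof}
The point $\theta^y$ is no better than $\hat\theta$ on the first $n-1$ sessions and no worse in total, so $l_n^y(\theta^y)\le l_n^y(\hat\theta)$. As functions of $x_n^\top\theta$, the loss $l_n^0$ is strictly increasing and $l_n^1$ is strictly decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
Let $\tilde\theta$ be the lexicographically first minimizer of $\sum_{i\le n}l_i$ over $\HH$, and put $\delta_i=x_i^\top(\tilde\theta-\theta^*)$. Since $\tilde\theta$ does not depend on the order of the sessions, the tuples $(x_i,v_i,y_i,\delta_i)$ are exchangeable.

Keeping all data except $y_n$ fixed, let $a$ and $b$ be the values of $\delta_n$ for $y_n=0$ and $y_n=1$. Lemma~\ref{lem:bracket} gives $a\le x_n^\top(\hat\theta-\theta^*)\le b$. It therefore suffices to show that $S:=\E[a^2+b^2]\le Kd/n$. This follows at once from the chain
\begin{equation}\label{eq:chain}
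\frac{m^2}{2B_f}\,S\;\le\;\E[b-a]\;\le\;\sqrt{\frac{d\,S}{\kappa\,n}}\,.
\end{equation}

\emph{First inequality.} Let $p_i=1-F(v_i-u_i^*)$ be the true probability of a sale in session $i$. Let $p(z)=1-F(v_n-u_n^*-z)$, so that $p(0)=p_n$, and $m\le p'\le B_f$ on an interval containing $0$, $a$ and $b$. Since $(z\log z)''\ge1$ on $(0,1)$, Taylor's theorem gives
\[
q\log(r/q)\le(r-q)-\tfrac12(r-q)^2\qquad\text{for } q,r\in(0,1).
\]
The total loss of $\tilde\theta$ is at most that of $\theta^*$. By exchangeability, and then by averaging over $y_n$,
\begin{align*}
0\le\E\big[l_n(\theta^*)-l_n(\tilde\theta)\big]
&=\E\Big[p_n\log\frac{p(b)}{p_n}+(1-p_n)\log\frac{1-p(a)}{1-p_n}\Big]\\
&\le\E\Big[p(b)-p(a)-\tfrac12\big(p(b)-p_n\big)^2-\tfrac12\big(p(a)-p_n\big)^2\Big]\\
&\le B_f\,\E[b-a]-\tfrac12m^2S,
\end{align*}
where the last step uses $a\le b$.

\emph{Second inequality.} Let $\xi_i=1/p_i$ if $y_i=1$, and $\xi_i=-1/(1-p_i)$ if $y_i=0$. Averaging over $y_n$ gives $\E[\xi_n\delta_n]=\E[b-a]$. Let $P$ be the orthogonal projection of $\R^n$ onto $\{(x_i^\top z)_{i\le n}:z\in\R^d\}$, a subspace of dimension at most $d$ that contains $\delta$. Given the features and prices, the $\xi_i$ are independent and centered, with variances $1/(p_i(1-p_i))\le1/\kappa$. Hence $\E\|P\xi\|^2\le\E[\operatorname{tr}P]/\kappa\le d/\kappa$. Also, $\E\|\delta\|^2=n\,\E[\delta_n^2]\le nS$. By exchangeability and Cauchy--Schwarz,
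\begin{equation}\label{eq:cs}
n\,\E[b-a]=\E\langle\xi,\delta\rangle=\E\langle P\xi,\delta\rangle\le\sqrt{(d/\kappa)\,\E\|\delta\|^2}\le\sqrt{dnS/\kappa}.
\end{equation}
This proves \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emlp}]
Rounds $1$ and $2$ cost at most $V$ each. Fix $k\ge2$ and condition on the history before epoch $k-1$. The $2^{k-2}$ sessions of epoch $k-1$ are then i.i.d., and each feature $x_t$ of epoch $k$ is distributed as the feature of one more independent such session. Theorem~\ref{thm:pred} with $n=2^{k-2}+1$ gives
\[
\E\big[(x_t^\top(\hat\theta_k-\theta^*))^2\big]\le Kd/2^{k-2}.
\]
By Lemma~\ref{lem:quad}, the $2^{k-1}$ rounds of epoch $k$ cost at most $CKd$ in expectation. At most $\log_2T$ epochs with $k\ge2$ begin by round $T$.
\end{proof}

\subsection{$O(d\log T)$ Regret of ONSP}\label{sec:onsp}

The step size involves two more constants, which again depend only on $F$ and $B$:
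\[
L=\max_W\max\Big\{\frac fF,\frac f{1-F}\Big\},\qquad
\mu=\inf_{\substack{\omega,\omega'\in W\\ \omega\ne\omega'}}\frac{f(\omega)}{F(\omega)(1-F(\omega))}\cdot\frac{F(\omega')-F(\omega)}{\omega'-\omega}\;\ge\;4m^2.
\]

\begin{theorem}[Regret of ONSP]\label{thm:onsp}
Under Assumptions~\ref{a:noise}--\ref{a:feat}, let $0<\gamma\le\mu/L^2$ and $\epsilon=(2\gamma B_1)^{-2}$. Against any adversary,
\[
\E[Reg_{\mathrm{ONSP}}]\le\frac{C}{2\gamma\mu}\Big(1+d\log\big(1+(2\gamma LB)^2T\big)\Big).
\]
In particular, if $\gamma$ is chosen from $F$ and $B$ alone, the expected regret is at most $C_a\,d\log T$ for $T\ge2$, where $C_a$ depends only on $F$ and $B$.
\end{theorem}

\begin{proof}
Put $e_t=x_t^\top(\theta_t-\theta^*)$ and $\omega_t=v_t-x_t^\top\theta_t$. Differentiating \eqref{eq:loss} gives $\nabla_t=s_tx_t$, where
\[
s_t=\frac{f(\omega_t)}{F(\omega_t)(1-F(\omega_t))}\big(1-y_t-F(\omega_t)\big),\qquad |s_t|\le L.
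\]
Given $x_t$ and the past, $1-y_t$ has mean $F(\omega_t+e_t)$. The definition of $\mu$ thus gives $\E[s_te_t]\ge\mu\,\E[e_t^2]$.

Consider the potential $\Phi_t=\gamma^2\|\theta_{t+1}-\theta^*\|_{A_t}^2-\log\det(A_t/\epsilon)$. Projection onto the convex set $\HH$ does not increase the distance to $\theta^*$, so
\begin{align*}
\gamma^2\|\theta_{t+1}-\theta^*\|_{A_t}^2&\le\|\gamma(\theta_t-\theta^*)-A_t^{-1}\nabla_t\|_{A_t}^2\\
&=\gamma^2\|\theta_t-\theta^*\|_{A_{t-1}}^2+\gamma^2s_t^2e_t^2-2\gamma s_te_t+\nabla_t^\top A_t^{-1}\nabla_t.
\end{align*}
The last term equals $1-\det A_{t-1}/\det A_t$, which is at most $\log(\det A_t/\det A_{t-1})$. Therefore
\[
\E[\Phi_t-\Phi_{t-1}]\le(\gamma^2L^2-2\gamma\mu)\,\E[e_t^2]\le-\gamma\mu\,\E[e_t^2],
\]
and summing gives $\gamma\mu\sum_t\E[e_t^2]\le\E[\Phi_0-\Phi_T]$. We have $\Phi_0\le1$. The eigenvalues of $A_T/\epsilon$ are at most $1+TL^2B_2^2/\epsilon$, so $-\Phi_T\le d\log(1+(2\gamma LB)^2T)$. Lemma~\ref{lem:quad} completes the proof.
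\end{proof}

\noindent\textbf{The Original Tuning.}
Xu and Wang use the same $\epsilon$ and take $\gamma=\frac12\min\{1/(8LB),\,\Cd/L^2\}$, where\footnote{Their $C_{\exp}$ is our $L^2$. Their printed definition of $\Cd$ omits the minus signs.}
\[
\Cd=\min_W\min\{-(\log F)'',\,-(\log(1-F))''\}.
\]
Theorem~\ref{thm:onsp} covers this choice because $\mu\ge\Cd$. Indeed, for fixed $\omega'$, the function
\[
\omega\mapsto\frac{f(\omega)\,(F(\omega)-F(\omega'))}{F(\omega)(1-F(\omega))}=-F(\omega')\,(\log F)'(\omega)-(1-F(\omega'))\,(\log(1-F))'(\omega)
\]
vanishes at $\omega'$ and has derivative at least $\Cd$ on $W$.

\section{Discussion}

\noindent\textbf{Use of the Assumptions.}
The proofs of Theorems~\ref{thm:emlp} and~\ref{thm:onsp} use log-concavity only in Lemma~\ref{lem:J}, only for $1-F$, and without strictness. In particular, they do not need $\Cd>0$, on which the original analysis rests. Convexity of $\HH$ is used only for the projection in ONSP, so Theorem~\ref{thm:emlp} holds for every compact $\HH$ that satisfies the boundedness assumptions.

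\noindent\textbf{Coefficients on Regret Bounds.}
Like the explicit coefficients of Xu and Wang, ours depend on $F$ and $B$ and on nothing else. For ONSP with the original tuning, we have $2\gamma LB\le1/8$ and $1/\gamma\le8(L^2/\Cd+2LB)$. For $T\ge3$, Theorem~\ref{thm:onsp} then gives
\[
\E[Reg_{\mathrm{ONSP}}]\le\frac{8C}{\Cd}\Big(\frac{L^2}{\Cd}+2LB\Big)d\log T,
\]
which is their bound with $8$ in place of $10$. For EMLP, their analysis has $2L^2/\Cd^2$ in place of $K$. We chose $K$ to keep the proof short, and it can be larger. Bracketing also recovers their coefficient up to an absolute factor.

\begin{proposition}\label{prop:const}
If $\Cd>0$, then Theorems~\ref{thm:emlp} and~\ref{thm:pred} also hold with $K=21L^2/\Cd^2$.
\end{proposition}

This refinement is not needed for the $O(d\log T)$ bounds. Its proof is in Appendix~\ref{app:const}.

\section{Conclusion}

We gave self-contained proofs of the $O(d\log T)$ regret of EMLP and ONSP. Both rest on the fact that a higher valuation makes a sale more likely. For EMLP, this places the prediction between two in-sample fits. For ONSP, it makes the mean gradient point along the prediction error. Neither proof requires the log-likelihood to be curved.

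\begin{thebibliography}{99}\small

\bibitem[Cohen et~al.(2020)]{cohen2020}
M.~C. Cohen, I.~Lobel, and R.~Paes~Leme. Feature-based dynamic pricing. \emph{Management Science}, 66(11), 2020.

\bibitem[Efron(2004)]{efron2004}
B.~Efron. The estimation of prediction error: covariance penalties and cross-validation. \emph{Journal of the American Statistical Association}, 99(467), 2004.

\bibitem[Foster and Rakhlin(2020)]{foster2020}
D.~J. Foster and A.~Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020. arXiv:2002.04926.

\bibitem[Gonen and Shalev-Shwartz(2018)]{gonen2018}
A.~Gonen and S.~Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. \emph{JMLR}, 18, 2018. arXiv:1601.04011.

\bibitem[Hazan et~al.(2007)]{hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

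\bibitem[Javanmard and Nazerzadeh(2019)]{javanmard2019}
A.~Javanmard and H.~Nazerzadeh. Dynamic pricing in high-dimensions. \emph{JMLR}, 20, 2019. arXiv:1609.07574.

\bibitem[Kakade et~al.(2011)]{kakade2011}
S.~M. Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In \emph{NeurIPS}, 2011.

\bibitem[Koren and Levy(2015)]{koren2015}
T.~Koren and K.~Y. Levy. Fast rates for exp-concave empirical risk minimization. In \emph{NeurIPS}, 2015.

\bibitem[Mourtada and Ga\"iffas(2022)]{mourtada2022}
J.~Mourtada and S.~Ga\"iffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{JMLR}, 23, 2022. arXiv:1912.10784.

\bibitem[Puchkin and Zhivotovskiy(2023)]{puchkin2023}
N.~Puchkin and N.~Zhivotovskiy. Exploring local norms in exp-concave statistical learning. In \emph{COLT}, 2023. arXiv:2302.10726.

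\bibitem[Topkis(1978)]{topkis1978}
D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2), 1978.

\bibitem[Vovk and Petej(2014)]{vovk2014}
V.~Vovk and I.~Petej. Venn--Abers predictors. In \emph{UAI}, 2014.

\bibitem[Wang et~al.(2021)]{wang2021}
H.~Wang, K.~Talluri, and X.~Li. On dynamic pricing with covariates. arXiv:2112.13254, 2021.

\bibitem[Xu and Wang(2021)]{xu2021}
J.~Xu and Y.-X. Wang. Logarithmic regret in feature-based dynamic pricing. In \emph{NeurIPS}, 2021. arXiv:2102.10221.

\bibitem[Zhang et~al.(2022)]{zhang2022}
L.~Zhang, Y.~Zhao, and L.~Guo. Identification and adaptation with binary-valued observations under non-persistent excitation condition. \emph{Automatica}, 138, 2022. arXiv:2107.03588.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:const}}\label{app:const}

Write $c=\Cd$ and keep the notation of the proof of Theorem~\ref{thm:pred}. The derivative of $l_i$ with respect to $x_i^\top\theta$ at $\theta^*$ is $\zeta_i=-f(v_i-u_i^*)\,\xi_i$. Given the features and prices, the $\zeta_i$ are independent, centered and bounded by $L$. Taylor's theorem gives
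\[
0\ge\sum_{i\le n}\big(l_i(\tilde\theta)-l_i(\theta^*)\big)\ge\langle P\zeta,\delta\rangle+\tfrac c2\|\delta\|^2.
\]
Hence $\|\delta\|\le2\|P\zeta\|/c$, and so $\E\|\delta\|^2\le4L^2d/c^2$.

Next, on $W$ we have
\[
\frac{f^2}{F(1-F)}=-F\,(\log F)''-(1-F)\,(\log(1-F))''\ge c.
\]
Since $f/(F(1-F))\le2L$, this gives $1/\kappa\le4L^2/c$. Since $W$ has length at least $2B$, it also gives
\[
2B\sqrt c\le\int_W\frac{f}{\sqrt{F(1-F)}}\le\int_0^1\frac{dz}{\sqrt{z(1-z)}}=\pi.
\]
The first inequality in \eqref{eq:cs} now yields $\E[b-a]\le4L^2d/(c^{3/2}n)$. Finally, both $\delta_n$ and $x_n^\top(\hat\theta-\theta^*)$ lie in $[a,b]$, and $b-a\le B$. Therefore
\[
\E\big[(x_n^\top(\hat\theta-\theta^*))^2\big]\le2\,\E[\delta_n^2]+2B\,\E[b-a]\le(8+4\pi)\frac{L^2d}{c^2n}\le\frac{21L^2d}{c^2n}.
\]
The summation over epochs is unchanged. \qed

\end{document}
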